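# Anticipation and Power in Molecular Sensors: The Hill Molecule Sets the Exact Power–Error Tradeoff in Regular Binary Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor dissipates at least as fast as its memory goes out of date, which suggests that foreseeing the input saves power. We test this for the task of reporting a two-valued input, with misses and false alarms weighted equally. We allow every finite-state, conditionally Markovian sensor, fueled or not. The input is semi-Markov with nondecreasing hazard rates, a class that runs from Markovian to periodic. The least heat per input switch at error probability $\epsilon$ is exactly $k_BT\,(1-2\epsilon)\log[(1-\epsilon)/\epsilon]$. It is approached by a fast two-state Hill molecule, which anticipates nothing, and information about the time of the next switch carries a proportional surcharge. If all dwells are scored equally, whatever their length, the same minimum holds for every stationary binary input with a finite switching rate. In both settings, no passive receptor with $n$ binding sites is more accurate than the fast Hill molecule of cooperativity $n$. Finally, for square-wave input the nonpredictive information rate can be made arbitrarily small at any error probability, while the power cannot.

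*Introduction.* The thermodynamics of prediction bounds a sensor's power from below by its nonpredictive information rate [2–4]. This is often read as a design principle: a sensor that knows when its input will change can prepare, and so should waste less.

Marzen and Crutchfield [1] made the principle testable in memoryful environments. They derived closed forms for the power and predictive information of a given sensor, and applied them to a Hill molecule driven by a two-valued semi-Markov ligand concentration. They found that the molecule stores almost nothing about when the next switch will come. They also noted that the nonpredictive information rate was not known to be a tight bound on power. This raises a question that formulae for individual sensors cannot settle. Could a more elaborate sensor, with timers and a fuel supply, report the same input equally well for less?

We show that it cannot, in their environment and even in a perfectly periodic one. Here "equally well" refers to the average of the miss and false-alarm probabilities. We obtain the exact tradeoff between that error and power over all finite-state sensors.

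For Markovian input, the tradeoff follows from Refs. [2–4] and the log-sum inequality; see also the two-state formula in Ref. [5]. In that case there is nothing to anticipate. For non-Markovian input, Refs. [1, 6, 7] optimize within particular families of sensors. Reference [8] finds that prediction and efficiency can conflict for agents that act on their environment, which ours do not. Recent general inequalities relate entropy production to tracking lag [9] and classification error [10]. Our cost function has the same form as the cost of a specific biochemical copying cycle [11]. Time-symmetric driving is known to impose a cost of order $\log(1/\epsilon)$ on unreciprocated transitions [12], but toggling a bit is its own reverse. To our knowledge, none of these results determines the minimum power for a non-Markovian input.

The closest technical precedent is Shiraishi and Saito's relaxation bound [13], which compares a system's distributions at two times. It prices accuracy measured at the instants when the input switches. An anticipating sensor, however, gives up accuracy at just those instants and keeps it in between. Our main technical result is a sharp inequality for accuracy averaged over the whole interval between switches.

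**Background.** We use the setup of Ref. [1], with two input symbols and without requiring detailed balance. Logarithms are natural.

*Environment.* The input $X_t\in\{+1,-1\}$ is stationary and piecewise constant. It switches infinitely often in both time directions, at a finite mean rate $\nu$. The interval between consecutive switches is a *dwell*.

The input is *semi-Markov* if dwell lengths are independent, with a law $\phi_x$ that depends only on the current symbol $x$. We call it *regular* if, in addition, both survival functions $\Phi_x(t)=\phi_x((t,\infty))$ are log-concave. This says that the hazard of a switch does not decrease as a dwell ages. Examples are exponential, uniform, and fixed dwell times, and gamma dwell times of shape at least one. The two symbols may have different laws. In particular, the example $\phi_x(\tau)=\lambda(x)^2\tau e^{-\lambda(x)\tau}$ of Ref. [1] is regular.

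*Sensory channel.* A sensor has a finite state set $\mathcal Y$. Given the input path, its state $Y_t$ is a Markov jump process with rates $k_{y\to y'}(X_t)$. For each $x$, a rate is positive exactly when its reverse is. There is no feedback: $Y_t$ is independent of the input's future given its past. Input and sensor are jointly stationary. We place no bound on the number of states or on the rates.

A sensor is *passive* if there is an energy function with

$$\log\frac{k_{y\to y'}(x)}{k_{y'\to y}(x)}=\beta E(x,y)-\beta E(x,y').$$

It is then powered by the input alone.

**Minimal Power for Accurate Sensing.** We first define the metrics and then state the results. Complete proofs are in the Supplementary Materials (SM).

*Accuracy and dissipation metrics.* With local detailed balance and states that are even under time reversal, the temperature-normalized power is

$$\beta P=\Big\langle\sum_{y'\ne Y}k_{Y\to y'}(X)\log\frac{k_{Y\to y'}(X)}{k_{y'\to Y}(X)}\Big\rangle .$$

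For a passive sensor this equals the rate at which the input does work, the definition used in Ref. [1].

The sensor reports through a *readout* $r:\mathcal Y\to[-1,1]$, announcing $+1$ with probability $(1+r)/2$. For an ion channel, $r=\pm1$ means open or closed. The *contrast* is

$$\Delta=\tfrac12\big(\langle r(Y)\mid X=+1\rangle-\langle r(Y)\mid X=-1\rangle\big)=1-2\epsilon ,$$

where $\epsilon$ is the average of the miss and false-alarm probabilities.

Alternatively, we can average the agreement $X\,r(Y)$ within each dwell and then give all dwells equal weight. With $\tau_0$ the length of the dwell containing time zero, this gives the *dwell-averaged contrast*

$$\Delta_{\rm dw}=\nu^{-1}\langle X_0\,r(Y_0)/\tau_0\rangle .$$

The two contrasts coincide when each symbol has a fixed dwell time.

For semi-Markov input, let $\mathcal T_-$ be the time to the next switch. Reference [1] splits the information $I_{\rm fut}$ between the sensor state and the input's future as

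$$I_{\rm fut}=I_{\rm mem}+I[Y;\mathcal T_-\mid X],\qquad I_{\rm mem}=I[Y;X].$$

Thus $I_{\rm fut}-I_{\rm mem}$ measures anticipation.

*Exact tradeoff.* Define

$$W(\Delta)=\Delta\log\frac{1+\Delta}{1-\Delta}=(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon}.$$

**Theorem 1.** *In a regular semi-Markov binary environment, every sensor and readout satisfy*

$$\beta P\ \ge\ \nu\Big[W(\Delta)+\frac{I_{\rm fut}-I_{\rm mem}}{50}\Big].\tag{1}$$

*For each $\Delta\in[0,1)$, the infimum of $\beta P$ over sensors with contrast at least $\Delta$ is $\nu W(\Delta)$. It is approached by two-state Hill molecules with increasingly fast rates.*

So anticipation never lowers the power at a given contrast. Moreover, a sensor whose heat per switch is within $\delta$ of the optimum knows at most $50\delta$ nats about the time of the next switch, beyond what the current symbol reveals. We have not optimized the constant $50$.

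Some condition on the dwell times is needed. When both symbols have the same gamma law, the bound $\beta P\ge\nu W(\Delta)$ holds for all sensors if and only if the shape is at least one (SM IV). For smaller shapes, a two-state sensor of finite speed wins by ignoring very short dwells, which contribute little to a time average. This saving disappears when every dwell counts equally.

**Theorem 2.** *In every stationary binary environment as defined above, every sensor and readout satisfy*

$$\beta P\ \ge\ \nu\,W(\Delta_{\rm dw}).\tag{2}$$

*Fast Hill molecules approach equality at each $\Delta_{\rm dw}\in[0,1)$.*

This includes the binary unifilar hidden semi-Markov environments of Ref. [1]. The proof treats dwells separately. The bound would therefore survive even if, at each switch, the rates were reset by someone who knew the input's entire future.

Both theorems rest on one inequality. While the input is constant, let $\sigma(t)$ be the sensor's entropy production rate and $m(t)$ its mean readout. For $\theta>0$ put

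$$\Lambda_\theta(z)=(\theta+\sinh\theta)\,z+1-\cosh\theta .$$

This is the tangent line to $W$ at $z=\tanh(\theta/2)$. We prove that, for every initial distribution and every duration $\tau$,

$$\int_0^\tau\Big(1-\frac{t}{25\tau}\Big)\sigma(t)\,dt+\theta\,[m(0)+m(\tau)]\ \ge\ \Lambda_\theta\Big(\frac1\tau\int_0^\tau m(t)\,dt\Big).\tag{3}$$

The correct answer alternates in sign from dwell to dwell, so the boundary terms cancel when Eq. (3) is summed.

A sensor can lower the boundary term $m(\tau)$ by abandoning the correct answer just before the switch. Its rates do not change within a dwell, however, so it must produce entropy to time that move. Equation (3) says that this cost always covers the saving.

*Tightness of the nonpredictive information rate.* The bound of Refs. [1, 2] is $\beta P\ge\dot I_{\rm np}$, where

$$\dot I_{\rm np}=\lim_{t\downarrow0}\frac{I[Y_0;X_0]-I[Y_0;X_t]}{t}.$$

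Anticipation does reduce this quantity.

**Theorem 3.** *Let the input be a square wave with equal dwell times and uniformly random phase. For every $\Delta\in(0,1)$, there is a sequence of sensors with contrast at least $\Delta$ along which $\dot I_{\rm np}\to0$.*

By Theorem 1, all of these sensors consume at least $\nu W(\Delta)$. Minimizing the nonpredictive information rate therefore misses the entire minimal cost. Reference [5] observed a vanishing learning rate as a many-valued signal becomes smooth and deterministic. Here the input keeps its two values.

*Cooperativity as a limit on accuracy.* Let the two symbols be ligand concentrations $c_+>c_-$. A passive receptor with $n$ binding sites has

$$\beta E(x,y)=E_0(y)-n(y)\log c_x,\qquad 0\le n(y)\le n,$$

where $n(y)$ counts bound ligands. It may have any number of conformations.

For static input, Hill functions bound the sharpness of equilibrium responses [18, 19], while nonequilibrium schemes can be more sensitive [20]. A changing concentration drives a passive receptor out of equilibrium. The receptor can store the work it receives and spend it later, so static bounds do not apply. A limit holds nonetheless.

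**Corollary.** *Put $\theta=\frac n2\log(c_+/c_-)$. In every stationary binary environment as above, a passive receptor with $n$ sites satisfies*

$$\beta P\le\nu\,\theta\tanh(\theta/2),\qquad |\Delta_{\rm dw}|\le\tanh(\theta/2)$$

*for every readout. In a regular semi-Markov environment, also $|\Delta|\le\tanh(\theta/2)$. A fast Hill molecule of cooperativity $n$, half-activated at $\sqrt{c_+c_-}$, approaches all three bounds.*

Theorem 1 also solves an energy-budget problem like that of Ref. [1], with reward $\alpha\Delta$ and $\alpha>0$. In a regular environment, the supremum over all sensors is

$$\sup\,(\alpha\Delta-\beta P)=\nu(\cosh\theta-1),\qquad\text{where }\ \theta+\sinh\theta=\alpha/\nu .$$

If cooperativity may take real values, its optimum $2\theta/\log(c_+/c_-)$ rises continuously with $\alpha$. The jumps found in Ref. [1] arose with fixed rate constants and a reward proportional to $I_{\rm fut}$.

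**Conclusion.** For reporting a regular binary input with equally weighted errors, the fast Hill molecule is optimal among all finite-state conditionally Markovian sensors. The optimal power depends on the environment only through its switching rate. A periodic input is no cheaper to follow than a Markovian one.

We have not found the exact tradeoff when the reward is $I_{\rm mem}$ or $I_{\rm fut}$. Nor do the theorems cover unequal error weights, forecasts at a finite lead time, or larger alphabets. The last restriction matters, since intermediate input values can act as an external clock and permit nearly reversible tracking [6, 21]. Within our setting, a sensor that anticipates its input must gain from some use of the forecast, because the forecast does not make sensing cheaper.

## References

[1] S. E. Marzen and J. P. Crutchfield. Prediction and power in molecular sensors: Uncertainty and dissipation when conditionally Markovian channels are driven by semi-Markov environments. arXiv:1707.03962, 2017.

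[2] S. Still, D. A. Sivak, A. J. Bell, and G. E. Crooks. Thermodynamics of prediction. *Phys. Rev. Lett.*, 109:120604, 2012.

[3] A. C. Barato, D. Hartich, and U. Seifert. Efficiency of cellular information processing. *New J. Phys.*, 16:103024, 2014.

[4] J. M. Horowitz and M. Esposito. Thermodynamics with continuous information flow. *Phys. Rev. X*, 4:031015, 2014.

[5] R. A. Brittain, N. S. Jones, and T. E. Ouldridge. What we learn from the learning rate. *J. Stat. Mech.*, 063502, 2017.

[6] N. B. Becker, A. Mugler, and P. R. ten Wolde. Prediction and dissipation in biochemical sensing. arXiv:1312.5625, 2013.

[7] A. J. Tjalma et al. Trade-offs between cost and information in cellular prediction. arXiv:2301.03964, 2023.

[8] L. J. Fiderer, P. C. Barth, I. D. Smith, and H. J. Briegel. Information thermodynamics of agents: The work capacity of channels with memory. arXiv:2504.06209, 2025.

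[9] S. W. Chen and D. T. Limmer. Entropy production bounds the accuracy of computation in Markov networks. arXiv:2608.23764, 2026.

[10] T. Aslyamov and M. Esposito. Physical limits to stochastic classifiers. arXiv:2610.20481, 2026.

[11] T. E. Ouldridge, C. C. Govern, and P. R. ten Wolde. Thermodynamics of computational copying in biochemical systems. *Phys. Rev. X*, 7:021004, 2017.

[12] P. M. Riechers, A. B. Boyd, G. W. Wimsatt, and J. P. Crutchfield. Balancing error and dissipation in computing. *Phys. Rev. Research*, 2:033524, 2020.

[13] N. Shiraishi and K. Saito. Information-theoretical bound of the irreversibility in thermal relaxation processes. *Phys. Rev. Lett.*, 123:110603, 2019.

[14] P. Pietzonka, A. C. Barato, and U. Seifert. Universal bounds on current fluctuations. *Phys. Rev. E*, 93:052145, 2016.

[15] T. R. Gingrich, J. M. Horowitz, N. Perunov, and J. L. England. Dissipation bounds all steady-state current fluctuations. *Phys. Rev. Lett.*, 116:120601, 2016.

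[16] A. Dechant and S.-i. Sasa. Fluctuation–response inequality out of equilibrium. *Proc. Natl. Acad. Sci. USA*, 117:6430, 2020.

[17] K. Liu, Z. Gong, and M. Ueda. Thermodynamic uncertainty relation for arbitrary initial states. *Phys. Rev. Lett.*, 125:140602, 2020.

[18] R. Martinez-Corral, K.-M. Nam, A. H. DePace, and J. Gunawardena. The Hill function is the universal Hopfield barrier for sharpness of input–output responses. *Proc. Natl. Acad. Sci. USA*, 121:e2318329121, 2024.

[19] M. Stephan. Sharpness characterizes Hill functions. arXiv:2606.11426, 2026.

[20] J. A. Owen and J. M. Horowitz. Size limits the sensitivity of kinetic schemes. *Nat. Commun.*, 14:1280, 2023.

[21] A. C. Barato and U. Seifert. Cost and precision of Brownian clocks. *Phys. Rev. X*, 6:041053, 2016.

[22] P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 156:153, 1986.

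---

# Supplementary Materials

## I. Comparing a Relaxing Sensor with Itself at Other Times

In this section and the next, the input is fixed. Write

$$Lh(y)=\sum_{y'}k_{y\to y'}\,[h(y')-h(y)],\qquad h_t=e^{tL}h,\qquad\langle p,h\rangle=\sum_yp(y)h(y).$$

Let $p_t$ solve the master equation from an arbitrary $p_0$, so that $\langle p_s,h_t\rangle=\langle p_{s+t},h\rangle$.

On an edge $\{y,y'\}$, set $j=p_t(y)k_{y\to y'}$ and $j'=p_t(y')k_{y'\to y}$. For $t>0$ these are both positive or both zero, and we omit edges of the second kind. The entropy production rate is

$$\sigma(t)=\sum_{\rm edges}(j-j')\log(j/j')\ \ge 0.$$

The mean heat released by time $t$, in units of $k_BT$, is

$$\int_0^t\sigma+H(p_0)-H(p_t),\tag{S1}$$

where $H$ is Shannon entropy. In particular, $\sigma$ is integrable on bounded intervals. We also use the variational formula for relative entropy,

$$D(q\|p)=\sup_{h>0}\big[\langle q,\log h\rangle-\log\langle p,h\rangle\big].\tag{S2}$$

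The first lemma is a form of the parabolic bound on current fluctuations [14, 15].

**Lemma 1.** *For $t>0$, every positive function $h$, and every real $v$,*

$$\Big\langle p_t,\ vL\log h-\frac{Lh}{h}\Big\rangle\le\frac{(v-1)^2}{4}\,\sigma(t).$$

*Proof.* On one edge put $J=j-j'$, $F=\log(j/j')$, and $\gamma=\log[h(y')/h(y)]$. The edge contributes $vJ\gamma-S$ to the left side, where

$$S=j(e^\gamma-1)+j'(e^{-\gamma}-1)=2\sqrt{jj'}\,\big[\cosh(\gamma+F/2)-\cosh(F/2)\big].$$

If $F=0$, the contribution is nonpositive. Otherwise, bound the convex function $z\mapsto\cosh\sqrt z$ below by its tangent at $F^2/4$. Since $J=2\sqrt{jj'}\sinh(F/2)$, this gives $S\ge J\gamma+J\gamma^2/F$. As $J/F>0$,

$$vJ\gamma-S\le(v-1)J\gamma-J\gamma^2/F\le\tfrac14(v-1)^2JF .$$

Sum over edges. ∎

Part (a) of the next lemma is Shiraishi and Saito's argument [13], written without detailed balance and with its remainder kept. Part (b) uses a change of time scale, as in proofs of thermodynamic uncertainty relations [16, 17]. Integrating along a chosen path in this way follows the pattern of parabolic Harnack inequalities [22].

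**Lemma 2.** *(a) For $u\ge0$ and $h>0$,*

$$\int_0^u\sigma\ \ge\ \langle p_0,\log h\rangle-\langle p_u,\log h_u\rangle .\tag{S3}$$

*Consequently, for $0\le t\le t'$,*

$$D(p_t\|p_{t'})\le\int_t^{(t+t')/2}\sigma .\tag{S4}$$

*(b) Let $0<u<u'$ and $s=u'-u$. Let $w\ge0$ be continuous on $[0,u']$, and put $N_1=\int_0^{u'}\sqrt w$ and $N_2=\int_0^{u'}w$. If $N_1^2>sN_2$, then*

$$D(p_{u'}\|p_u)\le\frac{s^2}{4(N_1^2-sN_2)}\int_0^{u'}w\,\sigma .\tag{S5}$$

*Proof.* (a) Lemma 1 with $v=-1$ gives

$$\frac{d}{dt}\langle p_t,\log h_t\rangle=\Big\langle p_t,\ L\log h_t+\frac{Lh_t}{h_t}\Big\rangle\ge-\sigma(t).$$

Integration yields Eq. (S3). By Jensen's inequality, $\langle p_u,\log h_u\rangle\le\log\langle p_{2u},h\rangle$. Equation (S2) then gives Eq. (S4) for $t=0$. Restarting from $p_t$ gives the general case.

(b) For $\kappa\ge0$ define the increasing function

$$g(t)=\int_0^t\big(\sqrt{1+\kappa w}-\sqrt{\kappa w}\big)^2 .$$

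It satisfies $(1-g')^2/(4g')=\kappa w$. By Minkowski's inequality,

$$u'-g(u')=2\int_0^{u'}\big(\sqrt{\kappa w+\kappa^2w^2}-\kappa w\big)\ \ge\ 2\Big(\sqrt{\kappa N_1^2+\kappa^2N_2^2}-\kappa N_2\Big).$$

The right side equals $s$ at $\kappa_*=s^2/[4(N_1^2-sN_2)]$. By continuity, some $\kappa\le\kappa_*$ has $g(u')=u$. For this $\kappa$, Lemma 1 with $v=1/g'(t)$ gives

$$\frac{d}{dt}\langle p_t,\log h_{u-g(t)}\rangle\le\frac{(1-g')^2}{4g'}\,\sigma=\kappa w\sigma .$$

Therefore

$$\langle p_{u'},\log h\rangle\le\langle p_0,\log h_u\rangle+\kappa_*\int_0^{u'}w\sigma\le\log\langle p_u,h\rangle+\kappa_*\int_0^{u'}w\sigma .$$

Apply Eq. (S2). ∎

We need part (b) for one weight. Define

$$\ell(c)=\min\{\tfrac53c,\ c(2-c)\}\quad(0\le c\le1),\qquad\ell(c)=1\quad(c\ge1).$$

**Lemma 3.** *For $0\le s\le3/4$,*

$$D\big(p_{(1+s)/2}\,\|\,p_{(1-s)/2}\big)\le s^2\Big(\frac53+10s^4\Big)\int_0^1\ell(2t)\,\sigma(t)\,dt .$$

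*Proof.* Assume $s>0$ and take $w(t)=\ell(2t)$. Then $2N_1=a_1+s$ and $2N_2=a_2+s$, where

$$a_1=\int_0^1\sqrt\ell=\frac{5\sqrt5}{27}+\frac12\arcsin\frac23=0.77895\ldots,\qquad a_2=\int_0^1\ell=\frac{107}{162}.$$

The denominator in Eq. (S5) is

$$a_1^2+2(a_1-a_2)s-s^2\ \ge\ 0.6067+0.2369s-s^2\ \ge\ 0.6+0.24s-s^2 .$$

With $q(s)=6+2.4s-10s^2$,

$$\Big(\frac53+10s^4\Big)(0.6+0.24s-s^2)=1+s\Big[0.4-\frac53s+s^3q(s)\Big].$$

It remains to show that the bracket is nonnegative.

On $[0,1/2]$ we have $q\ge4.7$, and the minimum of $0.4-\frac53s+4.7s^3$ exceeds $0.01$. On $[1/2,3/4]$ the function $s^2q(s)$ is log-concave, so it is at least its smaller endpoint value $1.175$. There the bracket is at least $0.4-\frac34(\frac53-1.175)>0$. ∎

## II. Inequalities for a Single Dwell

Fix $r:\mathcal Y\to[-1,1]$ and $\theta>0$. Put

$$m(t)=\langle p_t,r\rangle,\qquad\xi=\cosh\theta-1-r\sinh\theta,\qquad f(t)=\langle p_t,\xi\rangle,\qquad B=e^\theta-1 .$$

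Then $\xi_t=e^{tL}\xi$ satisfies $-1<\xi_t\le B$. Convexity of the exponential gives $\log(1+\xi)\ge-\theta r$. Equation (S3) with $h=1+\xi$ therefore yields

$$\int_0^u\sigma\ \ge\ -\theta m(0)-f(2u)+Z(u),\qquad Z(u):=\langle p_u,\ \xi_u-\log(1+\xi_u)\rangle\ge0 .\tag{S6}$$

Taking $u=\tau/2$ and dropping $Z$ gives the *endpoint inequality*

$$\int_0^\tau\sigma+\theta[m(0)+m(\tau)]\ \ge\ \Lambda_\theta(m(\tau)).\tag{S7}$$

We now prove Eq. (3). By rescaling time, take $\tau=1$. We use the remainder $Z$ to limit late changes of the readout, and then average over $u$.

*Step 1: Using the remainder.* Fix $c\in(0,1)$ and set $u=c/2$ and $u'=1-c/2$. Then

$$f(1)-f(c)=\langle p_{u'}-p_u,\ \xi_u\rangle .$$

For $\lambda>0$ define

$$C(\lambda)=\frac{\lambda B}{3}+\lambda^2\Big(1+\frac{2B}{3}\Big).$$

Put $z=\lambda\xi_u/C$, so that $z\le z_0:=\lambda B/C<3$. Equation (S2) with $h=e^z$, together with $\log a\le a-1$, gives

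$$\lambda[f(1)-f(c)]\le C\,D(p_{u'}\|p_u)+C\,\langle p_u,\ e^z-1-z\rangle .$$

The elementary bound $e^z-1-z\le z^2/[2(1-z_0/3)]$ holds for all $z\le z_0$. Hence

$$C(e^z-1-z)\le\frac{\xi_u^2}{2(1+2B/3)}\le\xi_u^2\int_0^1\frac{a\,da}{1+a\xi_u}=\xi_u-\log(1+\xi_u).$$

The second inequality uses Jensen's inequality for the density $2a$ on $[0,1]$, and $\xi_u\le B$. Thus $\lambda[f(1)-f(c)]\le CD(p_{u'}\|p_u)+Z(u)$. Combining this with Eq. (S6),

$$\int_0^{c/2}\sigma+C(\lambda)\,D(p_{1-c/2}\|p_{c/2})\ \ge\ -\theta m(0)-(1+\lambda)f(c)+\lambda f(1).\tag{S8}$$

For $\lambda=0$, this holds with the relative entropy term omitted.

*Step 2: Averaging.* Put

$$\eta=\frac{\theta}{\sinh\theta}<1,\qquad\zeta=\frac{\eta}{1+\eta},\qquad\omega=4\zeta(1-\zeta)\le1,\qquad s_1=\frac32\zeta<\frac34 .$$

Writing $s=1-c$, choose $\lambda(c)$ by

$$\frac1{1+\lambda}=\frac{2s}{3s_1}\quad(s<s_1),\qquad\lambda=0\quad(s\ge s_1).$$

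Then $\int_0^1dc/(1+\lambda)=1-\zeta=1/(1+\eta)$. So

$$\rho(c)=\frac{1+\eta}{1+\lambda(c)}$$

is a probability density on $[0,1]$, and $\int\rho\lambda=\eta$. The $\rho$-average of the right side of Eq. (S8) is

$$-\theta m(0)-(1+\eta)\int_0^1f+\eta f(1)=\Lambda_\theta\Big(\int_0^1m\Big)-\theta[m(0)+m(1)].\tag{S9}$$

Let $G$ be the distribution function of $\rho$. The first term of Eq. (S8) averages to $\int_0^1[1-G(2t)]\sigma(t)\,dt$. We will pay for the second term from the unused part,

$$U=\int_0^1G(2t)\,\sigma(t)\,dt .$$

*Step 3: $G\ge\omega\ell$.* This is clear for $c\ge1$. If $s\ge s_1$, then $G(c)=(1+\eta)c$, and

$$\frac{1+\eta}{\omega}=\frac{(1+\eta)^3}{4\eta}\ge\frac{27}{16}>\frac53 .$$

If $0\le s<s_1$, then $G(c)=1-b$ with $b=8s^2/(9\omega)\le\eta/2$. Also $\ell(c)\le1-s^2\le1-\omega b$. Hence

$$G-\omega\ell\ge(1-\omega)\,[1-(1+\omega)b]\ge0 .$$

*Step 4: The total cost.* By Lemma 3 and Step 3, the second term of Eq. (S8) averages to at most $\Gamma U$, where

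$$\Gamma=\frac{1+\eta}{\omega}\int_0^{s_1}\frac{C(\lambda)}{1+\lambda}\,s^2\Big(\frac53+10s^4\Big)ds .$$

Substitute $s=s_1a$, so that $1/(1+\lambda)=2a/3$. The four integrals over $a\in[0,1]$ are

$$\int\frac{a^2\lambda}{1+\lambda}=\frac16,\qquad\int\frac{a^2\lambda^2}{1+\lambda}=\frac14,\qquad\int\frac{a^6\lambda}{1+\lambda}=\frac5{84},\qquad\int\frac{a^6\lambda^2}{1+\lambda}=\frac1{21}.$$

Moreover, $(1+\eta)s_1^3/\omega=27\eta^2/32$. Since $\zeta^2\le\eta/4$, we also have $s_1^4\le81\eta^2/256$. Therefore

$$\Gamma=\frac{27\eta^2}{32}\Big[\frac53\Big(\frac{2B}{9}+\frac14\Big)+10s_1^4\,\frac{13B+12}{252}\Big]\le\frac5{16}\eta^2e^\theta+\frac5{128}+0.138\,\eta^4e^\theta .$$

The function $\log\eta$ is concave in $\theta$, since its second derivative is $\sinh^{-2}\theta-\theta^{-2}$. So, for $k=2,4$, the function $\eta^ke^\theta$ is maximal at the unique root of $\coth\theta-1/\theta=1/k$. For $k=2$ the root is $1.797$ and the maximum is $2.264$. For $k=4$ they are $0.780$ and $1.466$, all to three decimals. Thus, for every $\theta>0$,

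$$\Gamma\le\frac5{16}(2.27)+\frac5{128}+0.138\,(1.47)<\frac{24}{25}.$$

The averaged left side of Eq. (S8) is consequently at most $\int_0^1\sigma-U/25$. Finally, $\rho$ is nonincreasing, so $G(2t)\ge\min(2t,1)\ge t$ on $[0,1]$. Together with Eq. (S9), this proves Eq. (3). ∎

## III. Stationary Binary Environments

Differentiating in $\theta$ shows that

$$W(z)=\sup_{\theta>0}\Lambda_\theta(z)\qquad(0\le z\le1).\tag{S10}$$

Since $W$ is even and $-r$ is also a readout, we may take contrasts to be nonnegative.

*Lower bound in Theorem 2.* Condition on the whole input path. Let $t_0<\dots<t_N$ be its switching times in $[0,t]$, and let $x_i$ be the symbol on $(t_{i-1},t_i)$. Let $R_i$ be the conditional mean of $r(Y_{t_i})$.

Apply Eq. (3) to dwell $i$ with readout $x_ir$. Since $x_{i+1}=-x_i$, the boundary terms telescope:

$$\Big|\sum_{i=1}^Nx_i(R_{i-1}+R_i)\Big|\le2 .$$

Entropy production in the incomplete dwells is nonnegative. The entropy terms in Eq. (S1) also telescope, to at most $\log|\mathcal Y|$ in size. So the conditional mean heat in $[0,t]$ is at least

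$$\sum_{i=1}^N\Lambda_\theta(\bar m_i)-2\theta-\log|\mathcal Y| ,$$

where $\bar m_i$ is the conditional mean of $Xr(Y)$ averaged over dwell $i$.

Now average over input paths. The incomplete dwells contribute bounded amounts, so stationarity gives $\langle N\rangle=\nu t+O(1)$ and $\langle\sum_i\bar m_i\rangle=\nu t\,\Delta_{\rm dw}+O(1)$. Dividing by $t$ and letting $t\to\infty$ gives $\beta P\ge\nu\Lambda_\theta(\Delta_{\rm dw})$. Equation (S10) proves Eq. (2). ∎

Let $\Delta_{\rm sw}$ be the mean, per switch, of $Xr(Y)$ just before the switch. The same summation with Eq. (S7) gives

$$\beta P\ge\nu\Lambda_\theta(\Delta_{\rm sw}).\tag{S11}$$

*Bounds in the Corollary.* Take the readout $r_0(y)=2n(y)/n-1$. When the input switches from $x$ to $-x$, the work done is

$$x\,n(y)\log(c_+/c_-)=\theta x\,[1+r_0(y)].$$

The terms $\theta x$ cancel between successive switches, so

$$\beta P=\nu\theta\,\Delta_{\rm sw}\tag{S12}$$

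for this readout. Substituting in Eq. (S11) gives $\Delta_{\rm sw}\sinh\theta\le\cosh\theta-1$. Hence

$$\beta P\le\nu\theta\tanh(\theta/2)=\nu W(\tanh(\theta/2)).$$

Since $W$ increases on $[0,1)$, Eq. (2) now bounds $|\Delta_{\rm dw}|$ for every readout. Equation (1), proved in Sec. IV, bounds $|\Delta|$ in the same way. ∎

*Approach to equality.* Consider a Hill molecule with states $y=\pm1$ and readout $r(y)=y$. Give it closing rate $\kappa$ and opening rate

$$\kappa\big(c_x/\sqrt{c_+c_-}\big)^n=\kappa e^{\theta x}.$$

Any $\theta>0$ is available if $n$ may be real, as in Ref. [1].

At age $a$ within a dwell, the conditional mean of $XY$ is within $2e^{-\kappa a}$ of $\tanh(\theta/2)$. We have $\langle1/\tau_0\rangle=\nu<\infty$, so dominated convergence applies to all three contrasts. As $\kappa\to\infty$, each of $\Delta$, $\Delta_{\rm dw}$, and $\Delta_{\rm sw}$ tends to $\tanh(\theta/2)$. By Eq. (S12), $\beta P\to\nu W(\tanh(\theta/2))$. With the continuity of $W$, this proves the sharpness claims in Theorems 1 and 2 and in the Corollary. ∎

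## IV. Specialization to Regular Semi-Markov Input

Let $a_x$ be the sensor's law at the start of an $x$-dwell. The initial state is independent of that dwell's length. Hence the sensor's law at age $t$ is the relaxation $p_t$ from $p_0=a_x$ under the rates for $x$, whatever time remains, and

$$a_{-x}=\int p_\tau\,\phi_x(d\tau).$$

Fix $x$, drop it from $\phi_x$ and $\Phi_x$, and choose the time unit so that the mean dwell is one. Heat per dwell does not depend on this choice. The age of the current dwell then has density $\Phi$ and survival function $\Psi(t)=\int_t^\infty\Phi$. Log-concavity and $\Phi(0)=1$ imply

$$\Phi(t+t')\le\Phi(t)\Phi(t').\tag{S13}$$

The next lemma writes the age distribution as a mixture of uniform times within a dwell and endpoints of a dwell.

**Lemma 4.** *Let $R(t)=[\Phi(t)-\Psi(t)]/t$ and $\chi(d\tau)=\phi(d\tau)-[\Phi(\tau)-R(\tau)]\,d\tau$. Then $0\le\chi\le\phi$, and*

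$$\int_{\tau>t}\frac{\chi(d\tau)}{\tau}=R(t).$$

*Proof.* Integrating Eq. (S13) over $t'$ gives $\Psi\le\Phi$, so $R\ge0$. Where $\Phi(t)>0$, we have $\Psi(t)=\Phi(t)\langle\tau-t\mid\tau>t\rangle\ge\Phi(t)(1-t)$. Thus $R\le\Phi$ and $\chi\le\phi$.

Where $\Phi>0$, the law $\phi$ has density $\mu\Phi$ with nondecreasing hazard $\mu$. Its only possible atom is at the right end of its support. Before that end, $\chi$ has density $R-\Phi(1-\mu)$, and

$$R(t)=\frac1t\int_0^t\Phi\,(1-\mu).$$

If $\mu(t)\le1$, the integrand is nonincreasing on $[0,t]$, so $R(t)\ge\Phi(t)(1-\mu(t))$. If $\mu(t)>1$, the same inequality follows from $R\ge0$. Beyond the support, $\Phi=R=0$. Hence $\chi\ge0$.

Finally, $d(tR)=\Phi\,dt-\phi(dt)$ gives $\chi(dt)=-t\,dR(t)$. Integrate, using $R(\infty)=0$. ∎

*Lower bound in Theorem 1.* Use the readout $xr$. Integrate Eq. (3) against $\chi(d\tau)$, integrate Eq. (S7) against $(\phi-\chi)(d\tau)$, and add. On the right, $m(t)$ receives weight $R+(\Phi-R)=\Phi$. On the left, the correction to $\sigma(t)$ has weight $tR/25$. We obtain

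$$\int_0^\infty\Phi\sigma+\theta x\,\langle a_x+a_{-x},r\rangle\ \ge\ \Lambda_\theta\big(x\langle r(Y)\mid X=x\rangle\big)+\frac1{25}\int_0^\infty(\Phi-\Psi)\,\sigma .\tag{S14}$$

The last integral bounds $I_x:=I[Y;\mathcal T_-\mid X=x]$. To see this, condition on $\mathcal T_-=t'$. The age $A$ then has survival function $\Phi(t+t')/\Phi(t')$, which is at most $\Phi(t)$ by Eq. (S13). We can therefore couple $A$ to a variable $\tau\ge A$ whose law is $\phi$ for every $t'$.

Mutual information is at most the mean relative entropy from the conditional law to any fixed law. Take that law to be $a_{-x}$. Joint convexity and Eq. (S4) give

$$I_x\le\big\langle D(p_A\|p_\tau)\big\rangle\le\Big\langle\int_A^\tau\sigma\Big\rangle=\int_0^\infty(\Phi-\Psi)\,\sigma .\tag{S15}$$

By Eq. (S1) and the concavity of entropy, the mean heat of an $x$-dwell satisfies

$$Q_x\ge\int_0^\infty\Phi\sigma+H(a_x)-H(a_{-x}).$$

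Insert Eqs. (S14) and (S15), and add the results for $x=\pm1$. The entropy terms and the boundary terms cancel. Since $\Lambda_\theta$ is affine,

$$\beta P=\frac\nu2(Q_++Q_-)\ \ge\ \nu\Big[\Lambda_\theta(\Delta)+\frac{I_++I_-}{50}\Big].$$

Finally, $I_{\rm fut}-I_{\rm mem}=\sum_xp(x)I_x\le I_++I_-$. Equation (S10) gives Eq. (1). ∎

*Gamma dwell times of shape below one.* Let both symbols have gamma dwell times of mean one and shape $b<1$. Fix $\theta>0$ and put $m_*=\tanh(\theta/2)$. Consider the passive two-state sensor with $r(y)=y$ and

$$k_{-y\to y}(x)=\tfrac\kappa2(1+xy\,m_*).$$

At age $t$, the mean of $XY$ is $m_*-(m_*+\Delta_{\rm sw})e^{-\kappa t}$. Put $\hat\phi=\langle e^{-\kappa\tau}\rangle=(1+\kappa/b)^{-b}$. Averaging over dwell lengths and over ages gives

$$\frac{\beta P}{\nu}=\theta\Delta_{\rm sw}=W(m_*)\,\frac{1-\hat\phi}{1+\hat\phi},\qquad\Delta=m_*-O(1/\kappa).$$

Since $\kappa\hat\phi\to\infty$, we have $\beta P<\nu W(\Delta)$ for large $\kappa$.

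## V. Revisiting the Nonpredictive Information Rate

*Proof of Theorem 3.* Take unit dwell times, so that the input is a uniformly random shift of $x(t)=\operatorname{sgn}\cos\pi t$. Let $p_t$ be the sensor's periodic law, and let $\bar p_\pm$ be its averages over the two dwells. Switches in each direction occur at rate $1/2$. Differentiating the joint entropy in the definition of $\dot I_{\rm np}$, as in Ref. [1], gives

$$\dot I_{\rm np}=\frac12\Big\langle p_{1/2}-p_{-1/2},\ \log\frac{\bar p_+}{\bar p_-}\Big\rangle .\tag{S16}$$

We build the sensor from weakly entrained clocks. One clock has states $\varphi\in2\pi\mathbb Z_N/N$, with $N\ge3$. It hops one step forward at rate $\pi/\sin(2\pi/N)$. In addition, at rate $\gamma=N^{-1/2}$ it redraws its state from the law $(1+\frac x2\cos\varphi)/N$. All of its transition rates are positive, so its periodic law is unique.

Substitution in the master equation shows that this law is $[1+\operatorname{Re}(z_te^{-i\varphi})]/N$, where

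$$\dot z=(i\pi-\delta-\gamma)z+\tfrac\gamma2x(t),\qquad\delta=\pi\tan(\pi/N).$$

As $N\to\infty$, both $\gamma$ and $\delta/\gamma$ tend to zero. The periodic function $x(t)e^{-i\pi t}$ has mean $2/\pi$. Hence, uniformly in $t$,

$$z_te^{-i\pi t}=\frac\gamma2\int_0^\infty e^{-(\delta+\gamma)s}\,x(t-s)\,e^{-i\pi(t-s)}\,ds\ \longrightarrow\ \frac1\pi .$$

Let the sensor consist of $K$ such clocks, independent given the input. For fixed $K$, $N^K(p_t-q_t)\to0$ uniformly, where

$$q_t(\varphi_1,\dots,\varphi_K)=N^{-K}\prod_{i=1}^K\Big[1+\frac1\pi\cos(\varphi_i-\pi t)\Big].$$

The function $N^Kq_t$ is bounded above and away from zero. So replacing $p$ by $q$ changes Eq. (S16) by $o(1)$. Under reversal of all the angles, $\bar q_\pm$ are even and $q_{1/2}-q_{-1/2}$ is odd. The expression therefore vanishes for $q$, and $\dot I_{\rm np}\to0$.

Use the readout $r=\operatorname{sgn}\sum_i\cos\varphi_i$. Under $q_t$ the summands are independent and bounded, with mean $\cos(\pi t)/2\pi$. By Chebyshev's inequality and dominated convergence in $t$, the contrast under $q$ tends to one as $K\to\infty$, uniformly in $N$. Fix $K$ so that this contrast exceeds $(1+\Delta)/2$, and then let $N\to\infty$. ∎
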